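# The Exact Noise Gain of Dynamic Consensus and the Limits of Pareto Improvement in Lightweight Distributed Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the Pareto guarantee of lightweight distributed Gaussian process regression (LiDGPR) extends to general networks. In LiDGPR, each agent holds its nearest noisy sample until a nearer one arrives, and feeds it to dynamic average consensus. We compute the exact worst-case noise gain of this mechanism over all balanced time-varying networks with $n$ agents and weights at least $\alpha$. The gain is a sum of squared gambler's-ruin probabilities and equals $\frac{4(1-\alpha)}{\pi\alpha}\ln n+\mathcal O(1)$. This yields a sharp threshold for Pareto improvement. For similar sensors and $\alpha=1/2$, no agent is harmed on any network of at most five agents, while a fixed directed ring of six agents is a counterexample. For arbitrary sensors, the largest factor by which communication can increase an agent's mean-square error is $\Theta(n\log n)$. We also find the minimax error over all memoryless fusion rules. In the worst case, the rest of the network is worth only $\mathcal O(1/\log n)$ observations.

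## I. INTRODUCTION

Teams of mobile sensors often have to learn a spatial field from streaming data under tight resource budgets. Gaussian process regression (GPR) [2] is a standard model for this task. Its cost has motivated decentralized implementations [3], [4] and nearest-neighbor approximations [5].

Yuan and Zhu [1] combine the two in LiDGPR. Each agent predicts from its nearest sample. The agents track a product of experts on a sparse common set by first-order dynamic average consensus (FODAC) [6], and each agent fuses the result with its own prediction. Theorem IV.8 of [1] states a Pareto property: in steady state, noisy agents become more accurate and no agent becomes less accurate. The algorithm is defined on all balanced, periodically connected networks. The theorem, however, also assumes a constant state transition matrix, as in uniform averaging on the complete graph. We ask what remains true without that assumption.

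The difficulty comes from combining nearest neighbors with consensus. As the data become dense, the nearest sample keeps being replaced, and each replacement brings fresh noise of full size. The consensus input therefore need not converge. It is a sample-and-hold process whose switching times differ from agent to agent.

Existing analyses do not give the size of the response to such inputs. Papers [6], [7] bound the tracking error through the input increments and the mixing rate, and paper [8] bounds the fusion error of distributed GPR under bounded observations. Papers [9], [10] compute variances under white disturbances on fixed graphs. The closest uniform result we know is due to Sauerwald and Sun [11, Theorem 3.2]. They show that the local 2-divergence of any sequence of matchings is at most $\sqrt{2-2/n}$. In our setting, this covers pairwise averaging when every sample is replaced at every step. We show that no bound independent of $n$ survives when samples are held.

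Our work is also related to extremal problems for repeated averaging. Fritz and Rivera [12] determine how much water pairwise equilibration can move from full tanks to empty ones. They credit the strategy to countercurrent heat exchange and to [13], and the optimality argument largely to the Puzzling Stack Exchange user Nitrodon. Our extremal networks use this countercurrent idea. We also use the time-reversal duality familiar from water transport [14], and a rank-weighted potential in the spirit of [15]. Those works study systems without inputs. Our upper bound rests on a different argument, an invariant polytope, which handles switching inputs and directed graphs.

**Contribution statement.** Our contributions are three-fold.

- We compute the worst-case noise gain of FODAC under held samples exactly, for every $n$ and $\alpha$, and exhibit extremal networks (Theorem IV.1).
- We extend the Pareto guarantee of [1] to all admissible networks below a threshold, show that it fails above the threshold, and find the order of the largest possible harm (Theorem IV.3 and its corollaries).
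- We determine how much any memoryless redesign of the fusion step can achieve (Theorem IV.6).

*Notations:* A subscript $j$ refers to agent $j$. For $x\in\mathbb R^n$ and a set $\mathcal B$ of agents, $x[\mathcal B]\triangleq\sum_{j\in\mathcal B}x_j$. The $i$-th unit vector is $\mathbf 1_i$, and $\|\cdot\|$ is the Euclidean norm. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ depend only on $\alpha$.

## II. PROBLEM STATEMENT

*Network model.* The agents form a set $\mathcal V$ of size $n\geqslant2$. At step $t\geqslant0$ they communicate through a nonnegative matrix $A(t)$. Fix $\alpha\in(0,1/2]$ and let $\beta\triangleq(1-\alpha)/\alpha$. A network is *admissible* if it satisfies the following three assumptions of [1].

**Assumption II.1** (Connectivity). There is a window length such that the graphs of the matrices in every window of that length have a strongly connected union. ∎

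**Assumption II.2** (Balance). Every $A(t)$ is doubly stochastic. ∎

**Assumption II.3** (Weights). All diagonal entries and all nonzero entries of $A(t)$ are at least $\alpha$. ∎

*Observation model.* The input space $\mathcal Z$ is a compact convex subset of a Euclidean space, with more than one point. At time $t\geqslant 0$, agent $j$ observes
$$y_j(t)=\eta(z_j(t))+e_j(t),\qquad e_j(t)\sim\mathcal N(0,1/\omega_j).$$
The noises are independent of each other and of $\eta\sim\mathcal{GP}(0,k)$. The kernel is $k(z,z')=\kappa(\|z-z'\|)$, where $\kappa$ is continuous, positive and decreasing, and $\kappa(0)=\sigma_f^2$.

The inputs of each agent are deterministic, distinct and dense in $\mathcal Z$. Density is the vanishing-dispersion hypothesis of [1]. A *scenario* is an admissible network together with such input sequences.

*Problem statement.* Let $\check\mu_i$ and $\tilde\mu_i$ be agent $i$'s local and fused predictive means, recalled in Section III. We aim to determine
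$$R_i(z)\triangleq\sup_{\text{scenarios}}\ \limsup_{t\to\infty}\frac{\mathbb E(\tilde\mu_i(z,t)-\eta(z))^2}{\mathbb E(\check\mu_i(z,t)-\eta(z))^2}.$$
Communication harms no agent in steady state, in any scenario, exactly when $R_i(z)\leqslant1$ for all $i$ and $z$.

## III. PRELIMINARIES

Let $\chi_j\triangleq\sigma_f^{-2}+\omega_j$, and let $\bar\omega$ and $\bar\chi$ be the averages of $\omega_j$ and $\chi_j$ over $\mathcal V$. Define
$$\psi_j\triangleq\omega_j/\chi_j,\qquad\gamma_j\triangleq\chi_j/\bar\chi,\qquad\delta_j\triangleq\bar\omega-\omega_j=\bar\chi-\chi_j.$$

### A. The LiDGPR algorithm

*Agent-based GPR.* Let $(z',y')$ be agent $j$'s sample nearest to $z$ at time $t$, with ties resolved in favor of the oldest. Then
$$\check\mu_j(z,t)=\frac{k(z,z')\,y'}{\sigma_f^2+1/\omega_j},\qquad\check\sigma_j^2(z,t)=\sigma_f^2-\frac{k(z,z')^2}{\sigma_f^2+1/\omega_j}.\tag{1}$$

*Distributed GPR.* For each point $a$ of a finite set $\mathcal Z_{agg}\subset\mathcal Z$, the agents run FODAC,
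$$\theta(t+1)=A(t)\theta(t)+r(t+1)-r(t),\qquad\theta(0)=r(0),\tag{2}$$
with input $r_j(t)=\check\mu_j(a,t)/\check\sigma_j^2(a,t)$. This is the recursion analyzed in Section V-C of [1]. Two more copies, with inputs $1/\check\sigma_j^2(a,t)$ and $\check\sigma_j^2(a,t)$, have states $\xi$ and $\lambda$. The distributed mean is $\hat\mu_i(a,t)\triangleq\theta_i(t)/\xi_i(t)$.

*Fused GPR.* The point $a$ is *active* for agent $i$ if both $1/\xi_i(t)$ and $\lambda_i(t)$ are smaller than $\check\sigma_i^2(a,t)$. If no point is active, then $\tilde\mu_i=\check\mu_i$. Otherwise let $a$ be the active point nearest to $z$, with a fixed rule for ties, and set
$$\tilde\mu_i(z,t)=\check\mu_i(z,t)+v(t)\big(\hat\mu_i(a,t)-\check\mu_i(a,t)\big),\tag{3}$$
$$v(t)=\min\Big\{1,\frac{\check\sigma_i^2(z,t)}{\check\sigma_i^2(a,t)}\Big\}\max\Big\{0,\frac{\bar\omega}{\bar\chi}-\psi_i\Big\}\frac{k(z,a)}{\sigma_f^2}.$$

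We call agent $i$ *receiving* if
$$\frac1{\chi_i}>\frac1n\sum_j\frac1{\chi_j}.\tag{4}$$
By Jensen's inequality this implies $\gamma_i<1$. Unless all $\omega_j$ are equal, the noisiest agent is receiving.

### B. Holds and their weights

The *correction* $x\triangleq\theta-r$ satisfies $x(0)=0$, $x(t+1)=A(t)\theta(t)-r(t)$ and $x(t)[\mathcal V]=0$. Fix an agent $i$ and a time $T$. Let $p(t)$ be the $i$-th row of $A(T-1)\cdots A(t)$, with $p(T)=\mathbf 1_i$. Solving (2) gives
$$x_i(T)=\sum_{t<T}\sum_j\big(p_j(t)-p_j(t+1)\big)r_j(t).\tag{5}$$
For each admissible network there are $C<\infty$ and $\zeta<1$ such that, for all $i$, $j$ and $t\leqslant T$,
$$|p_j(t)-1/n|\leqslant C\zeta^{T-t}.\tag{6}$$
See [16, Proposition 1].

A *holding pattern* partitions the time axis of each agent into intervals, called *holds*. In a scenario, the holds at $a$ are the maximal intervals on which an agent's nearest sample to $a$ stays the same. A hold $s=[t_s,t_s')$ of agent $j(s)$ with $t_s\leqslant T$ has *weight*
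$$w_s\triangleq p_{j(s)}(t_s)-p_{j(s)}(\min\{t_s',T\}).$$
If the input equals $r_s$ on hold $s$, then (5) reads $x_i(T)=\sum_sw_sr_s$. Thus $\sum_sw_s^2$ is the variance of the correction when the held values are independent with unit variance. We call it the *noise gain*. For unequal sensors the relevant quantity is
$$\Lambda_i\triangleq\sup\sum_s\omega_{j(s)}w_s^2,$$
where the supremum is over all $T$, admissible networks and holding patterns.

## IV. LIMITS OF LIGHTWEIGHT DISTRIBUTED GPR

### A. Extremal networks

An *exchange* between agents $j$ and $j'$ is the symmetric matrix that maps $(\theta_j,\theta_{j'})$ to
$$\big(\alpha\theta_j+(1-\alpha)\theta_{j'},\ (1-\alpha)\theta_j+\alpha\theta_{j'}\big)$$
and fixes the other coordinates. Label the agents by residues modulo $n$, so that the agent of interest is $i=0$.

- In the *round-robin network*, distinct agents $j,j'$ exchange at step $t$ when $j+j'+t\equiv0\pmod n$.
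- The *directed ring* is the fixed network with $A_{jj}=A_{j,j+1}=1/2$.
- In the *staggered pattern*, agent $j$ starts a hold at time $0$ and whenever $t+2j\equiv0\pmod n$.

Both networks are admissible.

### B. The extremal constant

Consider a random walk on $\{0,\dots,n\}$, stopped at $0$ and $n$, with steps $-1,+1,0$ of probabilities $\alpha,\alpha,1-2\alpha$. Let $U_b$ be the number of steps other than $-1$ made by the walk started at $b$. Define
$$u_m\triangleq\mathbb P(U_1\geqslant m),\qquad d_m\triangleq\mathbb P(U_{n-1}\geqslant m),\qquad\Gamma_n\triangleq\sum_{m\geqslant1}(u_m^2+d_m^2).$$

### C. Performance limits

**Theorem IV.1** *(Exact noise gain).*

**Part I:** Suppose every $A(t)$ is doubly stochastic with diagonal entries at least $\alpha$. For every $i$, $T$ and holding pattern, and every set $\mathcal S$ of $m$ holds,
$$-(d_1+\dots+d_m)\leqslant\sum_{s\in\mathcal S}w_s\leqslant u_1+\dots+u_m.\tag{7}$$
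Moreover, $\sum_sw_s^2\leqslant\Gamma_n$.

**Part II:** On the round-robin network with the staggered pattern, $\sum_sw_s^2\to\Gamma_n$ as $T\to\infty$ along multiples of $2n$. If $\alpha=1/2$, the same holds on the directed ring.

**Part III:** $\Gamma_n$ is nondecreasing in $n$, and $\Gamma_n=\frac{4\beta}{\pi}\ln n+\mathcal O(1)$.

**Part IV:** For all noise precisions and every agent $i$,
$$\max\Big\{\omega_{\min}\Gamma_n,\ \frac\beta2\,\omega_{\max}(\ln n-3)\Big\}\leqslant\Lambda_i\leqslant\omega_{\max}\Gamma_n.\qquad∎$$

The logarithm does not appear under white noise or on fixed symmetric networks.

**Proposition IV.2** *(Bounded cases).* Consider an admissible network. If all holds have length one, then $\sum_sw_s^2\leqslant\beta$. If $A(t)$ is constant and symmetric, then $\sum_sw_s^2=\mathcal O(1)$ for every holding pattern, uniformly in $n$. ∎

We now turn to prediction accuracy. Let $L_i\triangleq\chi_i\Lambda_i/\bar\chi^2$.

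**Theorem IV.3** *(Worst-case accuracy).* Let agent $i$ be receiving, let $a$ be the point of $\mathcal Z_{agg}$ nearest to $z$, and let
$$v\triangleq(1-\psi_i)(1-\gamma_i)\,k(z,a)/\sigma_f^2>0.$$

**Part I:** If $z\in\mathcal Z_{agg}$, then $R_i(z)=\big(1-v(1-\gamma_i)\big)^2+v^2L_i$.

**Part II:** If $z\notin\mathcal Z_{agg}$, then
$$L_i+(1-\gamma_i)^2-2\ \leqslant\ \frac{R_i(z)-1}{v^2}\ \leqslant\ L_i-1-\gamma_i^2.\qquad∎$$

The two bounds in Part II differ by $2\gamma_i(1-\gamma_i)$, which vanishes as the sensors become alike.

**Corollary IV.4** *(Sharp Pareto threshold).* Fix $n$, $\alpha$, $k$ and $\omega>0$, and let $\psi\triangleq\omega/(\omega+\sigma_f^{-2})$. The following hold whenever all $\omega_j$ are sufficiently close to $\omega$.

1. If $\psi\Gamma_n<2$, then $R_i(z)\leqslant1$ for all $i$ and $z$, with strict inequality for receiving agents.
2. If $\psi\Gamma_n>2$, then $R_i(z)>1$ for every receiving agent and every $z\notin\mathcal Z_{agg}$. The harm occurs on the round-robin network, and also on the directed ring if $\alpha=1/2$. ∎

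**Corollary IV.5** *(Largest harm).* The supremum $R^*$ of $R_i(z)$ over all noise precisions, receiving agents and test points satisfies
$$\frac{\beta}{128}\,n(\ln n-3)\leqslant R^*\leqslant1+n\Gamma_n.$$
In particular, $R^*=\Theta(n\log n)$. ∎

One may try to remove the harm by redesigning (3). A *memoryless rule* at $a\in\mathcal Z_{agg}$ predicts $f_t(\check\mu_i(a,t),\hat\mu_i(a,t))$. The measurable functions $f_t$ may depend on the whole scenario, and hence on all predictive variances.

**Theorem IV.6** *(Minimax fusion).* For a receiving agent $i$,
$$\inf_{\text{rules}}\ \sup_{\text{scenarios}}\ \limsup_{t\to\infty}\mathbb E\big(f_t-\eta(a)\big)^2=\Big(\chi_i+\frac{\delta_i^2}{\Lambda_i}\Big)^{-1}.$$
The infimum is attained by (3) with the constant gain $(1-\gamma_i)/\big((1-\gamma_i)^2+L_i\big)$, which does not depend on the scenario. ∎

### D. Discussion

*Value of communication.* Agent $i$ alone has steady-state precision $\chi_i$. Exact knowledge of the network average of the $r_j$ would add $\sum_{j\ne i}\omega_j$. By Theorems IV.1 and IV.6, the best memoryless rule guarantees an addition of only
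$$\frac{\delta_i^2}{\Lambda_i}\leqslant\frac{2\,\omega_{\max}}{\beta(\ln n-3)}\qquad(n\geqslant21).$$
Retuning the gain thus restores Pareto improvement on $\mathcal Z_{agg}$ for every $n$. The guaranteed benefit, however, is $\mathcal O(1/\log n)$ observations of the best sensor.

*The other hypotheses of [1].* Paper [1] imposes a lower bound on $\sigma_f^2$, its condition (5). Multiplying $k$ and all noise variances by a large common factor enforces that condition and leaves $R_i(z)$ unchanged. With a squared exponential kernel, $\eta$ is almost surely Lipschitz. Neither hypothesis therefore excludes our examples.

Assumption IV.6 of [1] asks that $\prod_{\tau=1}^tA(\tau)$ not depend on $t$. Read literally, it holds whenever $A(1)$ is uniform averaging. By (6), changing one matrix does not affect our limits. The assumption must therefore be read in the stronger sense used in the proofs of [1], where the transition matrices do not depend on the initial time either.

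*Scope.* The results are worst-case over deterministic trajectories and over large times. We make no claim about average behavior under independent random inputs, or about other consensus protocols. For general unequal sensors, Part IV determines $\Lambda_i$ only within a factor $8/\pi+o(1)$.

## V. PROOFS

### A. Proof of Theorem IV.1

For integers $m\geqslant0$, let $F(m,b)\triangleq\mathbb E\min\{m,U_b\}$. This function is nondecreasing in $m$, and it vanishes if $m=0$ or $b\in\{0,n\}$. Otherwise, conditioning on the first step gives
$$F(m,b)=\alpha F(m,b-1)+\alpha F(m-1,b+1)+(1-2\alpha)F(m-1,b)+1-\alpha.\tag{8}$$
Also, $F(m,1)=u_1+\dots+u_m$ and $F(m,n-1)=d_1+\dots+d_m$.

#### 1) Upper bound

**Lemma V.1.** Under the hypothesis of Part I, let $r(t)\in\{0,1\}^n$ for all $t$, with $r(-1)\triangleq0$. Let $m(t)$ be the total number of switches from $0$ to $1$ made by all agents up to and including time $t$. Then for all $t$ and all $\mathcal B\subseteq\mathcal V$,
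$$x(t)[\mathcal B]\leqslant F\big(m(t)-r(t)[\mathcal B],\,|\mathcal B|\big).\tag{9}$$

**Proof:** Outline: We use induction on $t$. The inequalities (9) define a polytope. We show that it is preserved by exchanges, then by all permitted matrices, and finally we update the input.

At $t=0$ we have $x=0$, so (9) holds. Suppose it holds at $t$, and write $m=m(t)$ and $r=r(t)$. For integers $c\geqslant0$, let $h(c,b)\triangleq\mathbb E\min\{m,c+U_b\}$. This is nondecreasing in $c$, and for $0<b<n$,
$$h(c,b)=\alpha h(c,b-1)+\alpha h(c+1,b+1)+(1-2\alpha)h(c+1,b).\tag{10}$$
Since $r[\mathcal B]\leqslant m$, the induction hypothesis says that $\theta(t)$ belongs to
$$\mathcal P\triangleq\{\theta\in\mathbb R^n:\ \theta[\mathcal B]\leqslant h(r[\mathcal B],|\mathcal B|)\text{ for all }\mathcal B\subseteq\mathcal V\}.$$

First, let $G$ be the exchange between $j$ and $j'$, and let $\theta\in\mathcal P$. If $\mathcal B$ contains both agents or neither, then $(G\theta)[\mathcal B]=\theta[\mathcal B]$. If $j\in\mathcal B$ and $j'\notin\mathcal B$, then
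$$(G\theta)[\mathcal B]=\alpha\,\theta[\mathcal B\setminus\{j\}]+\alpha\,\theta[\mathcal B\cup\{j'\}]+(1-2\alpha)\,\theta[(\mathcal B\setminus\{j\})\cup\{j'\}].\tag{11}$$
Put $c=r[\mathcal B]$ and $b=|\mathcal B|$. The three sets on the right have sizes $b-1$, $b+1$, $b$, and their $r$-sums are at most $c$, $c+1$, $c+1$. By monotonicity and (10), the right side is at most $h(c,b)$. Hence $G\mathcal P\subseteq\mathcal P$.

Second, we show that $A(t)\mathcal P\subseteq\mathcal P$. The matrix $(A(t)-\alpha I)/(1-\alpha)$ is doubly stochastic, so by Birkhoff's theorem it is a convex combination of permutation matrices. As $\mathcal P$ is convex, it suffices to treat $A=\alpha I+(1-\alpha)\Pi$ for a permutation matrix $\Pi$.

Fix $\mathcal B$. There is a set $\mathcal B'$ of the same size with $(A\theta)[\mathcal B]=\alpha\theta[\mathcal B]+(1-\alpha)\theta[\mathcal B']$. Match $\mathcal B\setminus\mathcal B'$ with $\mathcal B'\setminus\mathcal B$, and let $G$ be the product of the exchanges on these disjoint pairs. Then $(A\theta)[\mathcal B]=(G\theta)[\mathcal B]$, which is at most $h(r[\mathcal B],|\mathcal B|)$ by the first step.

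Finally, $x(t+1)=A(t)\theta(t)-r(t)$, so $x(t+1)[\mathcal B]\leqslant F(m-r[\mathcal B],|\mathcal B|)$. The quantity $m(t)-r(t)[\mathcal B]$ is nondecreasing in $t$, because every upward switch in $\mathcal B$ is counted in $m(t)$. This gives (9) at $t+1$. ∎

**Proof of Part I:** Let the input be $1$ on the holds in $\mathcal S$ and $0$ elsewhere. It has at most $m$ upward switches, and $x_i(T)=\sum_{s\in\mathcal S}w_s$. Apply Lemma V.1 to $\{i\}$ and to $\mathcal V\setminus\{i\}$. Since $x(T)[\mathcal V]=0$, this gives (7).

List the positive weights as $w_1\geqslant w_2\geqslant\cdots$. Summation by parts, (7) and the Cauchy–Schwarz inequality give
$$\sum_mw_m^2\leqslant\sum_mw_mu_m\leqslant\Big(\sum_mw_m^2\Big)^{1/2}\Big(\sum_mu_m^2\Big)^{1/2}.$$
So the positive weights contribute at most $\sum_mu_m^2$ to the noise gain. In the same way, the negative weights contribute at most $\sum_md_m^2$. ∎

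#### 2) Attainment

**Proof of Part II:** Outline: We arrange the agents in a row in which they travel back and forth. The partial sums of the correction along the row then satisfy (8), which identifies the weights.

Give agent $j$ the *phase* $\phi=t+2j \bmod 2n$ at time $t$. Place it at position $1$ if $\phi=0$, at position $\phi$ if $1\leqslant\phi\leqslant n$, and at position $2n+1-\phi$ if $\phi>n$. The $n$ phases are distinct and have the same parity, so every position is occupied once.

At step $t$, the agents of phases $b$ and $-b$ exchange, for each $0<b<n$ with $b\equiv t\pmod2$. They occupy positions $b$ and $b+1$ and trade places. We say that they *cross gate $b$*. Agents of phase $0$ or $n$ rest.

In the staggered pattern, holds start at phases $0$ and $n$. Apart from truncation at time $0$, each hold is therefore a *trip*: one rest, followed by $n-1$ moves to the right or to the left. One rightward trip starts at each even time $t'$, and it crosses gate $b$ at step $t'+b$.

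Let $X_b$ be the sum of $x$ over the first $b$ positions. Then $X_0=X_n=0$, and $X_b$ changes only when gate $b$ is crossed. If $j$ crosses it rightward and $j'$ leftward, the new value is
$$X_b^{\rm new}=\alpha X_{b-1}+\alpha X_{b+1}+(1-2\alpha)X_b+(1-\alpha)(r_j-r_{j'}).\tag{12}$$

Let $T$ be a multiple of $2n$, so that agent $0$ is at position $1$ at time $T$. Fix $m\geqslant0$ with $2m+n\leqslant T$. Number the rightward trips so that trip $l$ starts at time $T-2(m+1-l)$. Let the input be $1$ on rightward trips with $l\geqslant1$, and $0$ on all other holds.

Set $F(l,\cdot)=0$ for $l\leqslant0$. We claim that $X_b=F(l,b)$ just after trip $l$ crosses gate $b$. Just before that crossing, gate $b-1$ was last crossed by trip $l$, and gates $b$ and $b+1$ by trip $l-1$. The boundary values and the initial values are zero. The claim therefore follows by induction on time from (8) and (12).

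Trip $m$ crosses gate $1$ at step $T-1$, so $x_0(T)=F(m,1)$. Subtracting the same identity for $m-1$ shows that the rightward trip started at $T-2m$ has weight $u_m$.

Now reflect the row. Number the leftward trips so that trip $m$ ends at time $T$, and put input $1$ on those with positive numbers. By the same induction, the sum of $x(T)$ over the last $n-1$ positions is $F(m,n-1)$. Hence $x_0(T)=-F(m,n-1)$. Taking differences shows that the leftward trip ending at $T-2(m-1)$ has weight $-d_m$.

It follows that $\sum_sw_s^2\geqslant\sum_{1\leqslant m\leqslant(T-n)/2}(u_m^2+d_m^2)$. Together with Part I, this proves the statement for the round-robin network.

Finally, let $\alpha=1/2$. Let $\varrho_\tau$ be the law after $\tau$ steps of the simple random walk on $\mathbb Z/2n\mathbb Z$ started at $0$. On both networks,
$$p_j(T-\tau)=\varrho_\tau(2j-\tau).\tag{13}$$
This is clear for $\tau=0$. For the induction step, put $\phi=2j-\tau$. The ring gives $\frac12[\varrho_{\tau-1}(\phi+1)+\varrho_{\tau-1}(\phi-1)]$, and the round-robin network gives $\frac12[\varrho_{\tau-1}(\phi+1)+\varrho_{\tau-1}(1-\phi)]$. Both equal $\varrho_\tau(\phi)$, since $\varrho_{\tau-1}$ is even. The two networks therefore have the same weights. ∎

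#### 3) Asymptotics

**Proof of Part III:** By reflection, $U_{n-1}$ has the law of the number of steps other than $+1$ made by the walk started at $1$. This count and $U_1$ can only grow when the barrier $n$ is moved away. Hence $\Gamma_n$ is nondecreasing.

The expected duration of the walk from $1$ is $(n-1)/(2\alpha)$. Wald's identity gives
$$\sum_{m\geqslant1}u_m=\sum_{m\geqslant1}d_m=\beta(n-1)/2.\tag{14}$$

Let $U$ be the value of $U_1$ when the barrier at $n$ is removed, and let $\bar u_m\triangleq\mathbb P(U\geqslant m)$. Without the barrier, the number of steps other than $+1$ is $U+1$. The barrier is reached before $0$ with probability $1/n$. Therefore
$$0\leqslant\bar u_m-u_m\leqslant1/n,\qquad0\leqslant\bar u_{m-1}-d_m\leqslant1/n.\tag{15}$$

Put $q=1-2\alpha$. Conditioning on the first step shows that $f(y)\triangleq\mathbb E\,y^U$ satisfies $f=\alpha+qyf+\alpha yf^2$. Taking the root that is finite at $y=0$ gives
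$$\sum_{m\geqslant0}\bar u_my^m=\frac{1-yf(y)}{1-y}=\frac1{2\alpha}\left(\sqrt{\frac{1-q^2y}{1-y}}-q\right).$$
If $H$ is analytic in a disk of radius greater than one, the $m$-th coefficient of $H(y)(1-y)^{-1/2}$ is $H(1)(\pi m)^{-1/2}$ up to an error of order $m^{-3/2}$ [17, Chapter VI]. Hence
$$\bar u_m=\sqrt{\beta/(\pi m)}+\mathcal O(m^{-3/2}).$$

By (15),
$$\sum_{m\leqslant n^2}u_m^2=\sum_{m\leqslant n^2}\bar u_m^2+\mathcal O\Big(\frac1n\sum_{m\leqslant n^2}\bar u_m\Big)=\frac{2\beta}\pi\ln n+\mathcal O(1).$$
By (14), $\sum_{m>n^2}u_m^2\leqslant\bar u_{n^2}\,\beta n/2=\mathcal O(1)$. The same two estimates hold for $d_m$. Adding them completes the proof. ∎

#### 4) Unequal sensors

**Proof of Part IV:** Parts I and II give $\omega_{\min}\Gamma_n\leqslant\Lambda_i\leqslant\omega_{\max}\Gamma_n$. For the remaining bound, we show that the holds of one agent alone can have logarithmic gain. Call an agent of precision $\omega_{\max}$ the *hub*.

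We build the network backward in time, so that $p$ starts at $\mathbf 1_i$ and is multiplied by one exchange at each step. Arrange the agents in a row with $i$ first and, if the hub is not $i$, with the hub last. In a *sweep*, the hub travels to the opposite end of the row, exchanging and trading places with each agent in turn. Sweeps alternate in direction. This sequence of matrices is periodic and admissible, so $p$ tends to the uniform vector.

Consider one exchange at adjacent positions carrying values $y\geqslant y'$. Afterward these positions carry
$$y-\alpha(y-y')\ \geqslant\ y'+\alpha(y-y').$$
Thus $p$ stays nonincreasing along the row. The mean position $M$ under the probability vector $p$ increases by $\alpha(y-y')$. The hub's value moves by $(1-\alpha)(y-y')$, in the same direction throughout a sweep.

Let $M_l$ be the mean position after sweep $l$, and let $H_l$ be the absolute change of the hub's value during that sweep. Then
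$$H_l=\beta(M_l-M_{l-1}),\qquad M_0=1,\qquad M_l\to(n+1)/2.$$
Since $H_l\leqslant1\leqslant\beta$, we also have $M_l-M_{l-1}\leqslant1$.

At one end of a sweep the hub has the smallest entry of $p$, which is at most $1/n$. At the other end it has the largest entry, and the largest entry never increases. A distribution on the positive integers whose masses are at most $y$ has mean at least $1/(2y)$. Hence $H_l\geqslant1/(2M_l)-1/n$, and
$$\sum_lH_l^2\geqslant\beta\sum_l(M_l-M_{l-1})\Big(\frac1{2M_l}-\frac1n\Big)\geqslant\frac\beta2\int_1^{(n+1)/2}\frac{dM}{M+1}-\frac\beta2\geqslant\frac\beta2(\ln n-3).$$
Take finitely many sweeps, read them forward in time, and make each sweep a hold of the hub. These holds have weights $\pm H_l$. Letting the number of sweeps grow gives the bound. ∎

### B. Proof of Proposition IV.2

First, suppose all holds have length one. We use a telescoping argument as in [11]. Write $p(t)=\alpha p(t+1)+(1-\alpha)p'$, where $\|p'\|\leqslant\|p(t+1)\|$ by double stochasticity. Expanding the square gives
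$$\|p(t)-p(t+1)\|^2\leqslant\beta\big(\|p(t+1)\|^2-\|p(t)\|^2\big).$$
Summing over $t$ proves the first statement.

Second, let $A$ be constant and symmetric, and let $q_\tau$ be $A^\tau\mathbf 1_i$ minus the uniform vector. For real $y,y'$,
$$(y-y')^2\leqslant2\big|\,y|y|-y'|y'|\,\big|\leqslant2(|y|+|y'|)\,|y-y'|.$$
Apply the first inequality to each hold, split the hold into single steps by the triangle inequality, and apply the second. This gives
$$\sum_sw_s^2\leqslant4\sum_{\tau\geqslant0}\|q_\tau\|\,\|q_{\tau+1}-q_\tau\|.\tag{16}$$

We bound $E_\tau\triangleq\|q_\tau\|^2$ by a standard Nash-type argument. Suppose $q_\tau\ne0$, and let $y>0$ be its largest entry. Then $E_\tau=\langle A^\tau\mathbf 1_i,q_\tau\rangle\leqslant y$. At most $2/y$ entries exceed $y/2$, and some entry is nonpositive. By connectivity, $q_\tau$ drops by at least $y/2$ along a simple path with at most $2/y$ edges. Hence $\langle q_\tau,(I-A)q_\tau\rangle\geqslant\alpha y^3/8$.

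The spectrum of $A$ lies in $[2\alpha-1,1]$, so
$$E_\tau-E_{\tau+1}=\langle q_\tau,(I-A)(I+A)q_\tau\rangle\geqslant\alpha^2E_\tau^3/4.$$
Thus $\|q_\tau\|=\mathcal O(\tau^{-1/4})$. The spectral inclusion also gives $\|(I-A)A^l\|=\mathcal O(1/l)$. Taking $l=\lceil\tau/2\rceil$ yields $\|q_{\tau+1}-q_\tau\|=\mathcal O(\tau^{-5/4})$. Therefore (16) is $\mathcal O(1)$. ∎

### C. Proof of Theorem IV.3 and its corollaries

We first show that the weights of any finite holding pattern recur in some scenario. We then express the steady-state errors through these weights.

For a scenario, an agent $i$ and a point $a\in\mathcal Z_{agg}$, let $e_s$ be the noise of the sample held during hold $s$. Define
$$\nu(T)\triangleq\sum_sw_s\omega_{j(s)}e_s,\qquad N(T)\triangleq\mathbb E\,\nu(T)^2=\sum_s\omega_{j(s)}w_s^2\leqslant\Lambda_i.$$
The formula for $N(T)$ holds because a replaced sample never becomes nearest again, so the $e_s$ are independent.

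Let $w_*(T)$ be the weight of agent $i$'s current hold. Since $p_i(T)=1$, we have $w_*(T)\in[-1,0]$. If that hold starts at $T$, then $w_*(T)=0$.

**Lemma V.2.** Suppose an admissible network, a holding pattern and a time $T_0$ give $\sum_s\omega_{j(s)}w_s^2=N_0$. Then some scenario has $w_*(T)=0$ and $N(T)\geqslant N_0$ for infinitely many $T$. If the given network is periodic, the scenario can use that network.

**Proof:** If the network is not periodic, keep its first $T_0$ matrices, append the matrix of the directed ring, and repeat this block. The result is admissible. Let $P\geqslant T_0+2$ be a multiple of the period.

For each $l\geqslant0$, let each agent start holds at the times $lP+t_s$, where $t_s<T_0$ runs over its given starting times, and at $lP+T_0$. At $T=lP+T_0$, the holds started in $[lP,T)$ have the original weights. Hence $N(T)\geqslant N_0$ and $w_*(T)=0$.

It remains to choose inputs that produce this pattern at $a$. Fix a dense sequence of distinct points of $\mathcal Z\setminus\{a\}$. Each agent begins at a point whose distance from $a$ is positive and not maximal. When a later hold starts, it samples the midpoint of $a$ and its current nearest input. At all other times, it samples the first unused term of the dense sequence that is farther from $a$ than its current nearest input. Such a term exists by convexity.

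Both kinds of time occur infinitely often. So the nearest distance tends to zero, and every term of the dense sequence is eventually sampled. ∎

Below, $o(1)$ refers to $T\to\infty$ and means convergence in mean square for random variables. We suppress $T$ and write
$$\epsilon(z)\triangleq\check\mu_i(z,T)-\eta(z),\qquad\Delta\triangleq\hat\mu_i(a,T)-\check\mu_i(a,T).$$

**Lemma V.3.** In every scenario:

1. $\check\sigma_i^2(z,T)\to1/\chi_i$, $\xi_i\to\bar\chi$, and $\lambda_i\to\frac1n\sum_j1/\chi_j$.
2. $\Delta=(\nu-\delta_i\epsilon(a))/\bar\chi+o(1)$.
3. $\mathbb E\,\epsilon(z)^2\to1/\chi_i$ and $\mathbb E[\epsilon(a)\nu]=\psi_iw_*+o(1)$.
4. If $z\ne a$, then $\mathbb E[\epsilon(z)\epsilon(a)]\to(1-\psi_i)^2k(z,a)$ and $\mathbb E[\epsilon(z)\nu]\to0$.

**Proof:** By (5) and (6), an input that is $o(1)$ produces a correction that is $o(1)$. A constant input $r$ produces a correction at agent $i$ that tends to $\frac1nr[\mathcal V]-r_i$. Nearest inputs converge to the test point, so statement 1 follows from (1).

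Let $e_j^z$ be the noise of agent $j$'s current nearest sample to $z$. The process $\eta$ is continuous in mean square, so (1) gives
$$\check\mu_j(z,T)=\psi_j(\eta(z)+e_j^z)+o(1),\qquad r_j=\omega_j(\eta(a)+e_j^a)+o(1).$$
By linearity, $x_i=\delta_i\eta(a)+\nu+o(1)$. Hence
$$\bar\chi\,\hat\mu_i(a,T)=\chi_i\check\mu_i(a,T)+\delta_i\eta(a)+\nu+o(1),\tag{17}$$
which is statement 2.

Next, $\epsilon(z)=(\psi_i-1)\eta(z)+\psi_ie_i^z+o(1)$. Statement 3 follows from the identities $(1-\psi_i)\sigma_f^2=\psi_i/\omega_i=1/\chi_i$ and from the fact that $e_i^a$ has coefficient $w_*\omega_i$ in $\nu$.

Finally, let $z\neq a$. From some time $t_0$ on, agent $i$'s nearest inputs to $z$ and to $a$ lie in fixed disjoint balls. Then $e_i^z$ and $e_i^a$ are independent. Moreover, $e_i^z$ can occur in $\nu$ only through a hold that ended by $t_0$, and the weight of such a hold tends to zero by (6). This proves statement 4. ∎

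**Proof of Theorem IV.3:** By (4) and Lemma V.3, all points of $\mathcal Z_{agg}$ are eventually active. Since $\bar\omega/\bar\chi-\psi_i=(1-\psi_i)(1-\gamma_i)$, we have $v(T)\to v$. The fused error is therefore $\epsilon(z)+v\Delta+o(1)$, while the local mean-square error tends to $1/\chi_i$.

First, let $z=a$. For any constant $g$, Lemma V.3 gives
$$\begin{aligned}\chi_i\,\mathbb E(\epsilon(a)+g\Delta)^2={}&\big(1-g(1-\gamma_i)\big)^2+g^2\frac{\chi_iN}{\bar\chi^2}\\&+2g\big(1-g(1-\gamma_i)\big)\gamma_i\psi_iw_*+o(1).\end{aligned}\tag{18}$$
If $0\leqslant g(1-\gamma_i)\leqslant1$, the term containing $w_*$ is nonpositive. Taking $g=v$ and using $N\leqslant\Lambda_i$ gives the upper bound in Part I. Lemma V.2, with $N_0$ arbitrarily close to $\Lambda_i$, gives the matching lower bound.

Second, let $z\ne a$. Lemma V.3 gives
$$\mathbb E[\epsilon(z)\Delta]\to-(1-\gamma_i)(1-\psi_i)^2k(z,a)=-v/\chi_i.$$
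Expanding $\mathbb E\Delta^2$ by the same lemma, we obtain
$$\chi_i\,\mathbb E(\epsilon(z)+v\Delta)^2=1+v^2\Big(\frac{\chi_iN}{\bar\chi^2}+(1-\gamma_i)^2-2\gamma_i(1-\gamma_i)\psi_iw_*-2\Big)+o(1).\tag{19}$$
The upper bound in Part II follows from $N\leqslant\Lambda_i$ and $-\psi_iw_*\leqslant1$. The lower bound follows from Lemma V.2. ∎

**Proof of Corollary IV.4:** Since $v\leqslant1-\gamma_i$, the expression in Part I of Theorem IV.3 also obeys the upper bound of Part II. Thus, for a receiving agent and every $z$,
$$R_i(z)\leqslant1+v^2(L_i-1-\gamma_i^2).\tag{20}$$
As all $\omega_j$ tend to $\omega$, we have $\gamma_i\to1$. By Theorem IV.1 Part IV, we also have $L_i\to\psi\Gamma_n$. This proves statement 1 for receiving agents.

If (4) is strictly reversed, eventually no point is active, and $R_i(z)=1$. If (4) is an equality, the active set may keep changing. In that case $\gamma_i\leqslant1$, and the upper bounds from (18) and (19) apply to each of the finitely many possible points $a$. So again $R_i(z)\leqslant1$.

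For statement 2, apply Lemma V.2 to the periodic networks of Theorem IV.1 Part II, which allow $N_0$ to exceed any number below $\omega_{\min}\Gamma_n$. When the $\omega_j$ are close enough to $\omega$, the bracket in (19) exceeds a positive constant at infinitely many times. ∎

**Proof of Corollary IV.5:** For a receiving agent, $L_i\leqslant\gamma_i\omega_{\max}\Gamma_n/\bar\chi\leqslant n\Gamma_n$. Hence (20) gives the upper bound.

For the lower bound, rescale so that $\sigma_f=1$. Give one agent precision $2n+1$ and all others precision $1$. Then $\bar\chi=4$. Each agent of precision $1$ is receiving and has $\chi_i=2$ and $\psi_i=\gamma_i=1/2$. For $z\in\mathcal Z_{agg}$ we get $v=1/4$ and $R_i(z)\geqslant v^2L_i=\Lambda_i/128$. Theorem IV.1 Part IV completes the proof. ∎

### D. Proof of Theorem IV.6

For the upper bound, take $g=(1-\gamma_i)/((1-\gamma_i)^2+L_i)$ in (18). This gain satisfies $0\leqslant g(1-\gamma_i)\leqslant1$. In every scenario, the limit superior of the error is therefore at most
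$$\frac1{\chi_i}\cdot\frac{L_i}{L_i+(1-\gamma_i)^2}=\Big(\chi_i+\frac{\delta_i^2}{\Lambda_i}\Big)^{-1}.$$

For the lower bound, take the scenario of Lemma V.2 with $N_0>0$ close to $\Lambda_i$. Pass to a sequence of times along which $w_*=0$ and $N(T)\to N_\infty\geqslant N_0$. By (17), the covariance of the centered Gaussian vector
$$\big(\eta(a),\ \check\mu_i(a,T)/\psi_i,\ \bar\chi\hat\mu_i(a,T)-\chi_i\check\mu_i(a,T)\big)$$
converges to that of $(Y,\ Y+e,\ \delta_iY+\nu')$. Here $Y,e,\nu'$ are independent with variances $\sigma_f^2$, $1/\omega_i$ and $N_\infty$.

The last two coordinates determine both arguments of $f_T$. So the error of any rule is at least the conditional variance of the first coordinate given the last two. Their limiting covariance is nonsingular, so this conditional variance tends to
$$\big(\sigma_f^{-2}+\omega_i+\delta_i^2/N_\infty\big)^{-1}\geqslant\big(\chi_i+\delta_i^2/N_0\big)^{-1}.$$
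Letting $N_0\to\Lambda_i$ completes the proof. ∎

## VI. NUMERICAL EXAMPLES

In this section, we evaluate the threshold of Corollary IV.4 on small networks.

*Two agents.* Here $u_m=d_m=(1-\alpha)(1-2\alpha)^{m-1}$, so $\Gamma_2=\beta/2$. For similar sensors, no agent is harmed if $\alpha\geqslant1/5$. If $\alpha<1/5$, harm occurs at high signal-to-noise ratio.

*Weights one half.* Let $\alpha=1/2$, and set $\varrho_\tau=0$ for $\tau<0$. The weights found in the proof of Theorem IV.1 Part II, together with (13), give
$$u_m=\varrho_{2m}(0)-\varrho_{2m-n}(n),\qquad d_m=\varrho_{2m-2}(0)-\varrho_{2m-2+n}(n).$$

For $n=5$, the two sequences begin with $\frac12,\frac38,\frac5{16}$ and $\frac{15}{16},\frac{25}{64},\frac{15}{64}$. Both are nonincreasing, and each sums to $2$ by (14). Hence
$$\Gamma_5\leqslant\tfrac14+\tfrac9{64}+\tfrac5{16}\cdot\tfrac98+\big(\tfrac{15}{16}\big)^2+\big(\tfrac{25}{64}\big)^2+\tfrac{15}{64}\cdot\tfrac{43}{64}<1.94.$$

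For $n=6$, we have $(u_1,u_2,u_3)=(\frac12,\frac38,\frac5{16})$ and $d_1=\frac{31}{32}$. The Fourier expansion of $\varrho_\tau$ gives, for $l\geqslant1$,
$$d_{l+1}=\frac{91\cdot3^l+63}{192\cdot4^l},\qquad u_{l+3}=\frac{91\cdot3^l-63}{192\cdot4^l}.$$
Summing the geometric series yields $\Gamma_6=323/160>2$.

For similar sensors and $\alpha=1/2$, LiDGPR therefore harms no agent on any admissible network with $n\leqslant5$. On the directed ring with $n\geqslant6$, a receiving agent can be harmed whenever $\sigma_f^2\omega>320/3$. The harm in this regime is small, because the gain $v$ is small. Corollary IV.5 gives the regime in which it is large.

## VII. CONCLUSION

We have computed the exact worst-case noise gain of dynamic average consensus driven by held samples. This constant determines when the Pareto guarantee of LiDGPR extends to general networks of similar sensors. For arbitrary sensors, it also gives the order of the largest harm and of the best guarantee available from memoryless fusion. Open directions include the exact leading constant for unequal sensors and fusion rules that use past consensus states.
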